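\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\C}{\mathsf{C}}

\begin{document}
\title{On the Optimal Outage Level of Symmetric Gaussian Interference Channels with Gradual Data Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user symmetric Gaussian interference channel in Moshksar's model of gradual data arrival. Bits arrive at rate $\lambda$, the activation times are uniformly distributed, the transmitters share no clock, and each receiver listens only while its own transmitter is active. An upper bound on the smallest outage level $\epsilon(\lambda)$ was known. We prove converse results together with schemes that meet them. Under strong (but not very strong) interference and a per-slot power constraint, we find in closed form the smallest probability $\epsilon_c(\lambda)$ that at least one receiver fails. The same formula gives $\epsilon(\lambda)$, except possibly on an explicit interval of rates that shrinks as the spread of the activation times grows. Both curves are discontinuous: at the symmetric capacity, $\epsilon_c$ jumps from zero to half the probability that the two transmissions overlap. Under an average power constraint and for $\mathrm{INR}=\mathrm{SNR}^\alpha$ with $0<\alpha<2$, we find the high-SNR asymptotics of $\epsilon_c$, and hence those of $\epsilon$ within a factor of two. The limiting curve has a jump if and only if $\alpha\ge 2/3$.
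\end{abstract}
\begin{IEEEkeywords}
Converse, Gradual Data Arrival, Interference Channel, Outage Level, Tx-Tx Asynchrony.
\end{IEEEkeywords}

\section{Introduction}
When its transmitters are synchronous and backlogged, the capacity region of the two-user Gaussian interference channel~(IC) is known exactly under strong interference \cite{HK,sato} and within one bit in general \cite{etw}. Asynchronous but backlogged users are studied in \cite{hui} for the multiple access channel and in \cite{calvo,mk,dytso} for the IC. Interference that is either present or absent throughout a codeword is studied in \cite{khude}.

Moshksar \cite{m16,m21} introduced a model in which each of two asynchronous users has a finite load of $n$ bits that arrive gradually at rate $\lambda$. In \cite{m21}, a user must finish essentially when its last bit arrives. Success then depends on the random offset between the users, and the figure of merit is the smallest achievable outage level $\epsilon(\lambda)$. That paper bounds $\epsilon(\lambda)$ from above by a block transmission scheme, and it asks for better schemes and for a converse. We are not aware of an earlier lower bound at any rate below the single-user capacity.

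We answer both questions for the symmetric Gaussian IC. The results go beyond \cite{m21} in two ways.
\begin{enumerate}
\item Under strong interference and a per-slot power constraint, we determine the smallest probability that at least one receiver fails. It equals $\epsilon(\lambda)$ outside an explicit interval of rates, and inside that interval we bound the difference. Outage does not set in gradually: it jumps at the symmetric capacity.
\item Under an average power constraint and for $1<\mathrm{INR}<\mathrm{SNR}^2$, we determine the same probability up to a constant gap in the rate and a factor that tends to one at high rates. At high SNR, the jump is present exactly when $\log\mathrm{INR}/\log\mathrm{SNR}\ge2/3$.
\end{enumerate}

The idea of the converse is easiest to see on the noiseless modulo-two adder channel. Normalize the activity periods to unit length, and let the first half of the signal of Tx~$i$ have normalized entropy $H_i$. If Tx~1 starts half a period before Tx~2, then Rx~1 learns at most $H_1$ from its first half and $\frac12-H_2$ from its second half. Thus $\lambda\le H_1+\frac12-H_2$. If the same encoders also work in the opposite order, then $\lambda\le H_2+\frac12-H_1$. Adding gives $\lambda\le\frac12$, so a half overlap is as harmful as a full one.

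Cancelling interference entropies between two receivers goes back to El Gamal and Costa \cite{egc}, and our genie signal is that of Etkin, Tse and Wang \cite{etw}. The new step is to cancel them between \emph{different realizations of the offset}, with the genie active only on selected time intervals. Our scheme combines Han--Kobayashi superposition \cite{HK}, the power split of \cite{etw} and random tree codes as used for streaming in \cite{sahai}.

Section~II gives the model and the results. Section~III describes the transmission scheme, and Section~IV derives conditions that every scheme must obey. Sections~V and~VI prove the two theorems. Section~VII lists what remains open.

\section{System Model and Problem Formulation}
Random variables are in bold, logarithms are to base two, $\C(x):=\frac12\log(1+x)$ and $i':=3-i$. The channel is
\begin{equation}
\bs y_{i,t}=\bs x_{i,t}+\sqrt c\,\bs x_{i',t}+\bs z_{i,t},\qquad i=1,2,
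\end{equation}
where $c>0$ and the noise samples are independent $N(0,1)$ random variables.

Source $i$ generates $n$ independent uniform bits, starting at slot $\lceil \bs d_in\rceil$. Here $\bs d_1,\bs d_2$ are independent and uniform on $[0,D]$. In each slot, $k$ bits arrive with probability $\lambda/k$ and none otherwise, independently of everything else. Reference \cite{m21} takes $k=1$. We allow any integer $k\ge\lambda$, as in \cite{m16}, so that rates above one make sense.

A \emph{scheme} is a sequence of encoders and decoders indexed by $n$, as in \cite{m21}. Tx~$i$ is active for $\bs T_{i,n}$ slots from its activation and sends zero at other times, where $n/\bs T_{i,n}\to\lambda$ almost surely. Its symbols depend on the bits that have arrived so far and on times measured from its own activation, but not on $d_1$ or $d_2$. Rx~$i$ observes the channel only during the activity period of Tx~$i$. We consider an average and a per-slot power constraint:
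\[
\textrm{(AP)}\quad \limsup_{n\to\infty}\frac\lambda n\sum_t\mathbb E\,\bs x_{i,t}^2\le P,\qquad\qquad
\textrm{(SP)}\quad \mathbb E\,\bs x_{i,t}^2\le P\ \textrm{ for every }t.
\]
The Gaussian random codes of \cite{m21} satisfy both.

We say that Rx~$i$ \emph{succeeds} at $(d_1,d_2)$ if its bit-error-rate, given these activation times, tends to zero as $n\to\infty$. Let $\mc O_i$ be the event that it does not succeed. Taking infima over all schemes, define
\begin{equation}
\epsilon(\lambda):=\inf\max\{\Pr(\mc O_1),\Pr(\mc O_2)\},\qquad \epsilon_c(\lambda):=\inf\Pr(\mc O_1\cup\mc O_2).
\end{equation}
The first quantity is the outage level of \cite{m21}. We call the second the \emph{common outage level}. Clearly,
\begin{equation}\label{two}
\tfrac12\epsilon_c(\lambda)\le\epsilon(\lambda)\le\epsilon_c(\lambda).
\end{equation}

We measure time in units of $n/\lambda$ slots, so each transmitter has a \emph{local time} $\tau\in[0,1]$. The user that starts first is \emph{early} and the other is \emph{late}. The \emph{offset} is $\delta:=\lambda|d_1-d_2|$. If $\delta<1$, the \emph{overlap} is $1-\delta$. The signed offset $\lambda(\bs d_2-\bs d_1)$ has density $f$, and $\bs\delta$ has the concave distribution function $F$, where
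\begin{equation}
f(x)=\frac{(\lambda D-|x|)^+}{(\lambda D)^2},\qquad F(\delta)=1-\Big(\Big(1-\frac{\delta}{\lambda D}\Big)^+\Big)^2,\quad\delta\ge0.
\end{equation}

Our first result concerns strong interference. Let $C:=\C(P)$ and $S:=\C(P+cP)$. For $1\le c<1+P$, the symmetric capacity of the synchronous channel is $S/2$, which is less than $C$ \cite{HK,sato}. For $S/2<\lambda\le C$, define
\begin{equation}\label{star}
\ell:=\frac{\lambda+C-S}{2C-S}\in\big(\tfrac12,1\big],\qquad
\epsilon^*(\lambda):=\frac12F\Big(2-\frac1\ell\Big)+\frac12F\Big(2\ell+\frac1\ell-2\Big).
\end{equation}

\begin{thm}\label{thm1}
Assume $1\le c<1+P$.
\begin{enumerate}
\item If $\lambda\le S/2$, then $\epsilon(\lambda)=\epsilon_c(\lambda)=0$ under either power constraint.
\item If $S/2<\lambda\le C$, then under (SP),
\begin{equation}
\epsilon_c(\lambda)=\epsilon^*(\lambda)\qquad\textrm{and}\qquad\epsilon^*(\lambda)-\frac{3}{8(\lambda D)^2}\le\epsilon(\lambda)\le\epsilon^*(\lambda).
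\end{equation}
Moreover, $\epsilon(\lambda)=\epsilon^*(\lambda)$ if $\ell\ge\frac23$ or $(2\ell-1)\lambda D\ge\frac34$.
\item If $\lambda>S/2$, then under (AP), $\epsilon_c(\lambda)\ge F(1)-F(\frac12)$.
\end{enumerate}
\end{thm}
\begin{proof} See Section~V, which relies on Sections III and IV. \end{proof}

As $\lambda$ decreases to $S/2$, $\epsilon^*(\lambda)$ tends to $\frac12F(1)$, which is half the probability of an overlap. By (\ref{two}), both outage levels are therefore discontinuous at $S/2$ under (SP). By the third case, power control cannot remove the discontinuity if $SD>1$.

Our second result also covers weak interference. Assume $1<cP<P^2$ and define
\begin{equation}
s:=\tfrac12\log P,\quad q:=\tfrac12\log cP,\quad p:=(s-q)^+,\quad\beta:=\max\{p,q\},\quad\sigma:=\max\{s,q\}+p.
\end{equation}
Then $\sigma<2s$. Let $\mu_0:=\min\{\frac\sigma2,\beta\}$, $\mu_1:=\min\{\frac\sigma2,\frac{\sigma+\beta}3\}$ and
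\begin{equation}\label{V}
V(\mu):=\begin{cases}
0&\mu\le\mu_0\\[1mm]
\dfrac{4(\mu-\beta)}{\mu+\sigma-3\beta}&\mu_0<\mu\le\mu_1\\[3mm]
2-\dfrac{2(s-\mu)}{2s-\sigma+(\mu-\beta)^+}&\mu_1<\mu\le s\\[3mm]
2&\mu>s.
\end{cases}
\end{equation}
The second range is nonempty if and only if $\beta<\sigma/2$, i.e., $q<2s/3$.

\begin{thm}\label{thm2}
Assume $1<cP<P^2$ and $\lambda\le C$. Under either power constraint,
\begin{equation}\label{sandwich}
\Big(1-\frac1{\lambda D}\Big)\frac{V(\lambda-2)}{\lambda D}\le\epsilon_c(\lambda)\le\frac{V(\lambda+\frac12)}{\lambda D}.
\end{equation}
If $\lambda\le\beta+2$, which is always the case for $c\ge1$, the same bounds hold for $\epsilon(\lambda)$.
\end{thm}
\begin{proof} See Section~VI. \end{proof}

One may think of $V$ as the length of the set of offsets that cause outage. It corresponds to the vulnerable period of unslotted ALOHA \cite{abramson}, which equals two.

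\begin{cor}
Fix $D>0$, $0<\alpha<2$ and $0<\rho<1$. Let $V_\alpha$ and $\rho_\alpha$ denote $V$ and $\mu_0$ for $s=1$ and $q=\alpha$. If $cP=P^\alpha$, $\lambda=\frac\rho2\log P$ and $\rho\ne\rho_\alpha$, then under either power constraint
\begin{equation}
\lim_{P\to\infty}\lambda D\,\epsilon_c(\lambda)=V_\alpha(\rho).
\end{equation}
The same limit holds for $\epsilon$ if $\rho\le\alpha$. The function $V_\alpha$ is continuous if $\alpha<\frac23$. It jumps from $0$ to $1$ at $\rho_\alpha$ if $\alpha\ge\frac23$.
\end{cor}
\begin{proof}
The value of $V$ is unchanged when $\mu,s,q$ are scaled together. The continuity claims follow by inspecting (\ref{V}), and $\rho_\alpha$ is the only possible discontinuity. Now apply (\ref{sandwich}).
\end{proof}
The threshold $\rho_\alpha$ is the ``W curve'' of \cite{etw}. The corollary describes what happens above it.

\section{A Transmission Scheme with a Time-Varying Common Rate}
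Each transmitter sends many short blocks, and each block is the sum of two words. The \emph{private} word has power $P_0\in[0,P)$ and depends on all data encoded so far. The \emph{common} word has power $P-P_0$ and depends only on a hash of that data. At local time $\tau$, the hash of Tx~$i$ has rate $a_i(\tau)$, where the \emph{profile} $a_i:[0,1]\to[0,\infty)$ is a step function. A low hash rate makes the interference easy to remove, but it builds up a backlog that must be cleared later.

Let $\nu:=1+cP_0$ and $Q:=c(P-P_0)$. Define
\begin{align}
\phi(a)&:=\min\{a+\C(P_0),\ \C(P)\},\\
\phi(a,a')&:=\min\Big\{a+\C\Big(\frac{P_0}\nu\Big),\ \C\Big(\frac P\nu\Big),\ a-a'+\C\Big(\frac{P_0+Q}\nu\Big),\ \C\Big(\frac{P+Q}\nu\Big)-a'\Big\}.\label{phi}
\end{align}
Given $(d_1,d_2)$, the \emph{service rate} of user $i$ is $\phi_i(\tau):=\phi(a_i(\tau),a_{i'}(\tau'))$ if Tx~$i'$ is active at that moment with local time $\tau'$. Otherwise it is $\phi_i(\tau):=\phi(a_i(\tau))$.

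\begin{proposition}\label{ach}
For any $P_0$, $a_1$ and $a_2$, there is a scheme satisfying both power constraints under which Rx~$i$ succeeds at every $(d_1,d_2)$ such that
\begin{equation}\label{tail}
\int_r^1\phi_i(\tau)\,d\tau\ge\lambda(1-r)\qquad\textrm{for all }0\le r\le1.
\end{equation}
\end{proposition}
\begin{proof} See Appendix~A. \end{proof}

\section{Necessary Conditions for Successful Communication}
Fix an arbitrary scheme. There is a sequence $\zeta_n\to0$ such that, with probability tending to one, $\bs T_{i,n}\le m:=\lceil(1+\zeta_n)n/\lambda\rceil$ and at most $\lambda t+\zeta_nn$ bits arrive in the first $t$ slots, for every $t\le m$. Silence each transmitter after $m$ slots, or as soon as the bound on its arrivals is violated. Let Rx~$i$ observe $m$ slots and tell it $\min\{\bs T_{i,n},m\}$, which takes $O(\log n)$ bits. These changes preserve the power constraints and alter the bit-error-rates by $o(1)$.

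Now $\bs x_i$ is a vector of length $m$, which we index by $\tau\in[0,1]$. Its law does not depend on $(d_1,d_2)$. Its initial part $\bs x_i[0,r]$ is independent of the last $(1-r)n-o(n)$ bits of source $i$.

Let $\bs g_i$ be $\sqrt c\,\bs x_i$ plus white $N(0,1)$ noise that is independent of the inputs. For a finite union of intervals $\mc G\subseteq[0,1]$, define
\begin{equation}
J_i(\mc G|r):=\tfrac1mI\big(\bs x_i;\bs g_i(\mc G)\,\big|\,\bs x_i[0,r]\big).
\end{equation}
We write $J_i(\mc G)$ when $r=0$, in which case nothing is conditioned on. For the beginning and the end of a transmission, put
\begin{equation}
H_i(\xi):=J_i([0,\xi]),\qquad U_i(\xi):=J_i([1-\xi,1]).
\end{equation}
Note that $mJ_i(\mc G|r)$ is $h(\bs g_i(\mc G)|\bs x_i[0,r])$ minus the entropy of the noise. Since conditioning reduces entropy, for disjoint $\mc G,\mc G'$ and for $r\le\xi$ we have
\begin{equation}\label{sub}
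J_i(\mc G\cup\mc G')\le J_i(\mc G)+J_i(\mc G'),\qquad J_i([r,\xi]\,|\,r)\le H_i(\xi)-H_i(r)\le J_i([r,\xi]).
\end{equation}

In the next proposition, a genie gives Rx~$i$ the signals $\bs x_i[0,r]$, $\bs x_{i'}[0,r']$ and $\bs g_i(\mc G)$. We write $P_\tau$ for the expected power of Tx~$i$ at local time $\tau$, and $P'_\tau$ for that of Tx~$i'$ in the same slot. As before, $p=(\frac12\log\frac1c)^+$.

\begin{proposition}\label{conv}
Suppose Rx~$i$ succeeds at $(d_1,d_2)$, and let $r,r'\in[0,1]$. Let $\mc W$ be the set of local times of Tx~$i$ at which the local time of Tx~$i'$ lies in $(r',1]$, and let $\mc W'$ be the corresponding set of local times of Tx~$i'$. If $\mc W\subseteq[r,1]$ and $\mc G\subseteq[r,1]$, then
\begin{equation}\label{master}
\lambda(1-r)\le J_i(\mc G|r)-J_{i'}(\mc W'|r')+\int_r^1\psi(\tau)\,d\tau+o(1),
\end{equation}
where
\begin{equation}\label{psi}
\psi(\tau):=\begin{cases}
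\C(P_\tau)&\tau\notin\mc G\cup\mc W\\
\C(P_\tau+cP'_\tau)&\tau\in\mc W\setminus\mc G\\
p&\tau\in\mc G\setminus\mc W\\
\C(1/c+cP'_\tau)&\tau\in\mc G\cap\mc W.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof} See Appendix~B. \end{proof}

We specify an instance of (\ref{master}) by the triple $(r,r',\mc G)$. We will only add finitely many instances in which all $J$ terms cancel, so we omit the $o(1)$ terms.

If some receiver never succeeds, its outage probability is one and all our lower bounds hold. Assume otherwise, and ignore the null event $\bs d_1=\bs d_2$. Let $\mc E_i\subseteq[0,1)$ consist of $0$ and the overlaps of all pairs $(d_1,d_2)$ at which user $i$ is early and Rx~$i$ succeeds. Define $\mc L_i$ in the same way with user $i$ late. These sets are continuous images of Borel sets, so they are Lebesgue measurable. The inequalities for overlap $0$ are valid, because taking $r'=1$ at any successful pair makes $\mc W$ empty.

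Both receivers can succeed at a positive overlap only if that overlap lies in $\mc A_1:=\mc E_1\cap\mc L_2$ when user~1 is early, or in $\mc A_2:=\mc E_2\cap\mc L_1$ when user~2 is early. None of these sets need be an interval. The following lemma bounds their Lebesgue measure $|\cdot|$.

\begin{lem}\label{meas}
Let $0\le\theta<1$, and let $\mc X,\mc Y\subseteq[0,1)$ be measurable sets containing $0$. Suppose that $\xi+\eta\notin(\theta,1]$ for all $\xi\in\mc X$ and $\eta\in\mc Y$. Then $|\mc X|+|\mc Y|\le\theta$. If some such sum exceeds $1$, then $|\mc X|+|\mc Y|\le2\theta-1$.
\end{lem}
\begin{proof}
Let $\mc Z:=1-\mc Y$. If $x\in\mc X$, $z\in\mc Z$ and $x\le z$, then $z-x\ge1-\theta$. In particular, $\mc X$ and $\mc Z$ are disjoint. For such $x$ and $z$, put $x^*:=\sup(\mc X\cap[x,z])$ and $z^*:=\inf(\mc Z\cap[x^*,z])$. The interval $(x^*,z^*)\subseteq(x,z)$ has length at least $1-\theta$ and misses $\mc X\cup\mc Z$. The pair $(x,z)=(0,1)$ gives the first claim. If $\xi+\eta>1$, the pairs $(0,1-\eta)$ and $(\xi,1)$ give two disjoint intervals of this kind.
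\end{proof}

\section{The Outage Level under Strong Interference}
In this section $1\le c<1+P$, so $p=0$.

\subsection{Achievability}
Take $P_0=0$ in Proposition~\ref{ach}. For $a,a'\le C$ we have $\phi(a)=a$. Since $\C(cP)\ge C$, we also have $\phi(a,a')=a$ whenever $a+a'\le S$. The constant profiles $a_1=a_2=\lambda$ therefore prove the first case of Theorem~\ref{thm1}.

Now let $S/2<\lambda\le C$. Define
\begin{equation}
\xi^*:=\frac1\ell-1,\qquad\eta^*:=2-2\ell-\xi^*=(1-\ell)\Big(2-\frac1\ell\Big).
\end{equation}
Then $0\le\eta^*\le\xi^*$ and $\xi^*+\eta^*<1$. Use the profiles
\begin{equation}
a_1(\tau)=\begin{cases}S-C&\tau<\eta^*\\C&\eta^*\le\tau<1-\xi^*\\\lambda&\tau\ge1-\xi^*,\end{cases}\qquad
a_2(\tau)=\begin{cases}S-\lambda&\tau<\xi^*\\C&\tau\ge\xi^*.\end{cases}
\end{equation}
Their integrals are $C-(2C-S)(\eta^*+(1-\ell)\xi^*)$ and $C-(2C-S)\ell\xi^*$, and both equal $\lambda$. Each profile is below $\lambda$ on an initial interval and at least $\lambda$ afterwards. Hence $\int_r^1a_i\ge\lambda(1-r)$ for every $r$.

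If user~1 is early and the overlap is at most $\xi^*$, the rates that meet are $\lambda$ and $S-\lambda$. If user~2 is early and the overlap is at most $\eta^*$, they are $C$ and $S-C$. In both cases $\phi_i=a_i$, so both receivers succeed. It follows that
\[
\epsilon_c(\lambda)\le\tfrac12F(1-\xi^*)+\tfrac12F(1-\eta^*)=\epsilon^*(\lambda).
\]

\subsection{Converse under the per-slot power constraint}
\begin{proposition}\label{pairs}
Assume (SP) and $S/2<\lambda\le C$.
\begin{enumerate}
\item If $\xi\in\mc E_1$ and $\eta\in\mc E_2$, then $\xi+\eta\le2-2\ell$.
\item If $\xi\in\mc L_2$, $\eta\in\mc L_1$ and $\xi+\eta\le1$, then $\xi+\eta\le2-2\ell$.
\item No element of $\mc E_1,\mc E_2,\mc L_1$ or $\mc L_2$ exceeds $\xi^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Suppose first that $\xi+\eta\le1$. The triples $(0,0,[0,\eta])$ at Rx~1 and $(0,0,[0,\xi])$ at Rx~2 give
\begin{equation}\label{early}
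\begin{aligned}
\lambda&\le H_1(\eta)-H_2(\xi)+S\xi+C(1-\xi-\eta),\\
\lambda&\le H_2(\xi)-H_1(\eta)+S\eta+C(1-\xi-\eta).
\end{aligned}
\end{equation}
Their sum is $(2C-S)(\xi+\eta)\le2(C-\lambda)$, which is the claim.

Next suppose that $\xi+\eta=1+z$ with $0<z<1$. We consider only the bits that arrive after local time $z$. At Rx~1, use $(z,z,[z,\eta])$. Then $\mc W=(\eta,1]$ and $\mc W'=(z,\xi]$, so
\[
\lambda(1-z)\le J_1([z,\eta]\,|\,z)-J_2([z,\xi]\,|\,z)+S(1-\eta).
\]
Add the \emph{mirror image} of this inequality, obtained by exchanging the two users and exchanging $\xi$ with $\eta$. The result is $2\lambda(1-z)\le S(1-z)$, which contradicts $\lambda>S/2$.

2) At Rx~2, the triple $(0,0,[1-\eta,1])$ gives
\begin{equation}\label{late}
\lambda\le U_2(\eta)-U_1(\xi)+S\xi+C(1-\xi-\eta).
\end{equation}
Adding the mirror image proves the claim.

3) At Rx~$i'$, use the triples $(0,1,[0,\xi])$ and $(1-\xi,1,[1-\xi,1])$. With (\ref{sub}), they give
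\[
H_{i'}(\xi)\ge\lambda-C(1-\xi),\qquad U_{i'}(\xi)\ge\lambda\xi.
\]
If $\xi\in\mc E_i$, the triple $(1-\xi,0,\emptyset)$ at Rx~$i$ gives $\lambda\xi\le S\xi-H_{i'}(\xi)$. If $\xi\in\mc L_i$, the triple $(0,0,\emptyset)$ gives $\lambda\le S\xi+C(1-\xi)-U_{i'}(\xi)$. In either case $\lambda(1+\xi)\le S\xi+C(1-\xi)$, i.e., $\xi\le\xi^*$.
\end{proof}

Let $\pi_E$ and $\pi_L$ be the probabilities that the early receiver and the late receiver fail, respectively. Then
\begin{equation}\label{split}
\Pr(\mc O_1\cup\mc O_2)\ge\pi_E,\qquad\Pr(\mc O_1)+\Pr(\mc O_2)=\pi_E+\pi_L.
\end{equation}
With $\xi=\sup\mc E_1$ and $\eta=\sup\mc E_2$, we have $\pi_E\ge\frac12F(1-\xi)+\frac12F(1-\eta)$. By Proposition~\ref{pairs}, the point $(\xi,\eta)$ lies in the polygon $0\le\xi,\eta\le\xi^*$, $\xi+\eta\le\xi^*+\eta^*$. The lower bound is concave and nonincreasing in $(\xi,\eta)$, so it is smallest at the vertices $(\xi^*,\eta^*)$ and $(\eta^*,\xi^*)$. Hence $\pi_E\ge\epsilon^*(\lambda)$, which proves $\epsilon_c(\lambda)=\epsilon^*(\lambda)$.

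To bound $\pi_L$, we distinguish two cases.
\begin{enumerate}
\item Suppose $\xi+\eta\le1$ for all $\xi\in\mc L_2$ and $\eta\in\mc L_1$. The same argument then gives $\pi_L\ge\epsilon^*(\lambda)$. This case always occurs if $\ell\ge\frac23$, because then $\xi^*\le\frac12$.
\item Otherwise, Lemma~\ref{meas} with $\theta=2-2\ell$ gives $|\mc L_1|+|\mc L_2|\le3-4\ell$. Since $f\le1/(\lambda D)$, we get $\pi_L\ge F(1)-\frac{3-4\ell}{\lambda D}$. Concavity of $F$ gives $\epsilon^*(\lambda)\le F(\ell)$, and
\[
F(1)-F(\ell)=2\int_\ell^1f\ge\frac{2(1-\ell)}{\lambda D}-\frac{1-\ell^2}{(\lambda D)^2}.
\]
As $1-\ell^2\le\frac34$, we conclude that
\[
\pi_L\ge\epsilon^*(\lambda)+\frac{2\ell-1}{\lambda D}-\frac3{4(\lambda D)^2}.
\]
\end{enumerate}
By (\ref{split}), $\max_i\Pr(\mc O_i)\ge\frac12(\pi_E+\pi_L)$. This proves the second case of Theorem~\ref{thm1}.

\subsection{Converse under the average power constraint}
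Suppose $\xi\in\mc A_1$ and $\eta=1-\xi\in\mc A_2$. Add the four instances of (\ref{master}) that led to (\ref{early}), (\ref{late}) and the mirror image of (\ref{late}), this time without bounding the powers. The $J$ terms cancel. What remains on the right are integrals of $\C(P_\tau+cP'_\tau)$ over intervals of total length two.

In these integrals, each local time of each transmitter appears once as signal and once as interference. The argument of $\C$ therefore integrates to at most $2(1+c)P+o(1)$, and Jensen's inequality gives $4\lambda\le2S$.

Consequently, if $\lambda>S/2$, then for every $0<\delta<1$ at least one of the signed offsets $\delta$ and $\delta-1$ causes outage. Thus
\[
\Pr(\mc O_1\cup\mc O_2)\ge\int_0^1\min\{f(\delta),f(\delta-1)\}\,d\delta=F(1)-F(\tfrac12).
\]
This completes the proof of Theorem~\ref{thm1}.

\textit{Example 1}- Let $P=1000$, $c=1.5$ and $D=5$, and assume (SP). The bounds of \cite{m21} give zero outage up to $\lambda\approx0.66$, and they do not apply beyond $\frac12\C(cP)\approx2.64$. In fact, $\epsilon(\lambda)=0$ up to $S/2\approx2.82$. At that rate $\epsilon_c$ jumps to about $0.068$, while its value at $C\approx4.98$ is about $0.079$. Formula (\ref{star}) gives $\epsilon(\lambda)$ exactly for $2.94\le\lambda\le C$, and within $0.002$ for $S/2<\lambda<2.94$.~$\Diamond$

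\section{The Outage Level within a Constant Gap}
\subsection{Achievability}
Put $\mu:=\lambda+\frac12$ and $\delta_0:=V(\mu)/2$. It suffices to make both receivers succeed whenever $\delta\ge\delta_0$, because $F(\delta_0)\le V(\mu)/(\lambda D)$. If $\mu>s$, then $\delta_0=1$, and $P_0=0$ with $a_1=a_2=C$ does this. So assume $\mu\le s$.

Take $P_0=1/c$ if $c<1$, and $P_0=0$ otherwise. Comparing term by term shows that $\phi\ge\Phi-\frac12$, where
\begin{equation}
\Phi(a):=\min\{a+p,\,s\},\qquad\Phi(a,a'):=\min\{a+p,\ s,\ a-a'+\beta,\ \sigma-p-a'\}.
\end{equation}
It is therefore enough to verify (\ref{tail}) with $\Phi$ and $\mu$ in place of $\phi$ and $\lambda$.

Both transmitters use a rate $a_-$ on $[0,1-\delta_0)$ and the rate $a_+:=\min\{s,q\}$ afterwards. Note that $\Phi(a_+)=s$. If $\delta\ge\delta_0$, the late user reaches its second phase only after the early user has finished. There are three cases.
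\begin{enumerate}
\item Let $\mu\le\mu_0$, so that $\delta_0=0$. The choice $a_-=q/2$ gives $\Phi(a_-)\ge\Phi(a_-,a_-)=\mu_0\ge\mu$.

\item Let $\mu_0<\mu\le\mu_1$, so that $a_+=q$ and $\sigma=2s-q$. Put $\gamma:=\mu-\beta$ and $\kappa:=\sigma-2\beta$. Then $\kappa\ge3\gamma>0$ and $\delta_0=2\gamma/(\kappa+\gamma)\le\frac12$. Choose
\[
a_-=\frac{q+\gamma}2=s-\beta-\frac{\kappa-\gamma}2.
\]
Since $a_-\le s-\beta=\min\{p,q\}$, we have $\gamma\le q$ and
\begin{align*}
\Phi(a_-)&=\beta+\tfrac{\kappa+\gamma}2\ge\mu,&\Phi(a_-,a_-)&=\beta,\\
\Phi(a_+,a_-)&=\beta+\tfrac{\kappa-\gamma}2\ge\mu,&\Phi(a_-,a_+)&=\beta-\tfrac{q-\gamma}2.
\end{align*}
The service rate of the early user is at least $\mu$, $\beta$ and $\beta+\frac{\kappa-\gamma}2$ on consecutive intervals of lengths $\delta_0$, $1-2\delta_0$ and $\delta_0$. It suffices to check $r=\delta_0$. There the left side of (\ref{tail}) exceeds the right side by at least $\delta_0\frac{\kappa-3\gamma}2-(1-2\delta_0)\gamma=0$.

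The service rate of the late user is $s\ge\mu$ on $[1-\delta_0,1]$. Elsewhere it is at least $\beta$, except on a set of length at most $\delta_0$ where it equals $\beta-\frac{q-\gamma}2$. For $r\le1-\delta_0$, the excess in (\ref{tail}) is thus at least
\[
\delta_0(s-\beta)-\delta_0\tfrac{q-\gamma}2-\gamma=\delta_0\tfrac{\kappa+\gamma}2-\gamma=0.
\]

\item Let $\mu_1<\mu\le s$. Put $\omega:=2s-\sigma+(\mu-\beta)^+$ and $\xi_0:=1-\delta_0=(s-\mu)/\omega$. The condition $\mu>\mu_1$ is equivalent to $\xi_0<\frac12$. Choose $a_-=q-s$ if $c\ge1$, and $a_-=s-\max\{\mu,\beta\}$ if $c<1$. In both cases, substitution gives
\[
\Phi(a_+,a_-)\ge\mu,\qquad\Phi(a_-)+\Phi(a_+,a_-)=\sigma,\qquad\Phi(a_-,a_+)=s-\omega.
\]
The service rate of the early user is at least $\Phi(a_-)$, $s$ and $\Phi(a_+,a_-)$ on consecutive intervals of lengths $\xi_0$, $1-2\xi_0$ and $\xi_0$. This lower bound integrates to $s-\xi_0(2s-\sigma)\ge\mu$. The service rate of the late user is at least $s-\omega$ on $[0,\xi_0)$ and equals $s$ afterwards, which integrates to $\mu$.

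Both lower bounds are constant on $[0,\xi_0)$ and at least $\mu$ afterwards. So (\ref{tail}) holds for $r=0$ and for $r\ge\xi_0$, and by linearity in between.
\end{enumerate}

\subsection{Converse}
Now put $\mu:=\lambda-2$. Then $\mu<s$, because $\lambda\le C\le s+\frac12$. The four values of $\psi$ in (\ref{psi}) exceed
\begin{equation}\label{consts}
s,\qquad\sigma-p,\qquad p,\qquad\beta,
\end{equation}
respectively, by at most $\frac12\log(2+P_\tau/P+P'_\tau/P)$. This quantity is positive, and by Jensen's inequality its integral over $[0,1]$ is at most $1+o(1)$ under either power constraint. We may therefore use the constants (\ref{consts}) in (\ref{master}) if we subtract $1$ from its left side.

Let $\xi\in\mc A_1$, $\eta\in\mc A_2$ and $u:=\xi+\eta$. We derive three bounds. In each we state the inequalities for overlap $\xi$, where user~1 is early, and then add their mirror images.
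\begin{enumerate}
\item Let $u\le1$. The triple $(0,0,[0,\eta])$ at Rx~1 gives
\[
\lambda-1\le H_1(\eta)-H_2(\xi)+p\eta+(\sigma-p)\xi+s(1-u).
\]
Adding the mirror image yields $2\mu\le\sigma u+2s(1-u)$, i.e.,
\begin{equation}\label{w1}
u(2s-\sigma)\le2(s-\mu).
\end{equation}

\item Again let $u\le1$. Use $(1-\xi,0,\emptyset)$ at Rx~1 and $(0,0,[0,\xi]\cup[1-\eta,1])$ at Rx~2. With (\ref{sub}),
\begin{align*}
\lambda\xi-1&\le-H_2(\xi)+(\sigma-p)\xi,\\
\lambda-1&\le H_2(\xi)+U_2(\eta)-U_1(\xi)+\beta\xi+p\eta+s(1-u).
\end{align*}
Add these and their mirror images. Since $\mu(2+u)\le\lambda(2+u)-4$, we get $\mu(2+u)\le(\sigma+\beta)u+2s(1-u)$, i.e.,
\begin{equation}\label{w2}
u(2s-\sigma+\mu-\beta)\le2(s-\mu).
\end{equation}

\item Let $u>1$. Use $(1-\xi,0,[1-\xi,\eta])$ at Rx~1 and $(0,0,[0,1])$ at Rx~2. Both inequalities in the second part of (\ref{sub}) are needed, the latter in the form $U_1(\xi)\ge H_1(1)-H_1(1-\xi)$. We obtain
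\begin{align*}
\lambda\xi-1&\le H_1(\eta)-H_1(1-\xi)-H_2(\xi)+\beta(u-1)+(\sigma-p)(1-\eta),\\
\lambda-1&\le H_2(1)-H_1(1)+H_1(1-\xi)+\beta\xi+p(1-\xi).
\end{align*}
Adding these and their mirror images yields $\mu(2+u)\le\beta(3u-2)+\sigma(2-u)$, i.e.,
\begin{equation}\label{w3}
(2-u)(\mu+\sigma-3\beta)\ge4(\mu-\beta).
\end{equation}
\end{enumerate}

We claim that $|\mc A_1|+|\mc A_2|\le2-V(\mu)$. This is trivial for $\mu\le\mu_0$. If $\mu_0<\mu\le\mu_1$, then $V(\mu)\le1$, and (\ref{w3}) shows that every pair satisfies $u\le2-V(\mu)$. Taking suprema gives the claim. If $\mu>\mu_1$, then (\ref{w1}) and (\ref{w2}) show that $u\le1$ implies $u\le2-V(\mu)<1$, and Lemma~\ref{meas} gives the claim.

Hence the signed offsets in $[-1,1]$ that cause outage have measure at least $V(\mu)$. On this interval $f\ge\frac1{\lambda D}(1-\frac1{\lambda D})$, which proves (\ref{sandwich}).

Finally, let $\mu\le\beta$. Then either $V(\mu)=0$, or $\mu>\mu_1$ and the argument above needs only (\ref{w1}). The proof of (\ref{w1}) uses only $\xi\in\mc E_1$ and $\eta\in\mc E_2$. With the triple used in (\ref{late}), it applies equally to $\xi\in\mc L_2$ and $\eta\in\mc L_1$. So each of $\pi_E$ and $\pi_L$ is at least the lower bound in (\ref{sandwich}), and by (\ref{split}) so is $\epsilon(\lambda)$. This completes the proof of Theorem~\ref{thm2}.

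\section{Discussion and Concluding Remarks}
We have determined the common outage level of the symmetric Gaussian IC with gradual data arrival, exactly under strong interference with a per-slot power constraint, and asymptotically at high SNR for $0<\alpha<2$. The optimal transmitters hold data back at first and catch up near their deadlines. The converse rests on the fact that one pair of encoders must serve both orders of activation.

The following questions remain open.
\begin{enumerate}
\item We have not determined $\epsilon(\lambda)$ exactly when $\frac12<\ell<\frac23$ and $(2\ell-1)\lambda D<\frac34$, nor at finite SNR above $S/2$ under (AP). Under weak interference with $\lambda>\beta+2$, passing from $\epsilon_c$ to $\epsilon$ costs up to a factor of two.
\item Propositions \ref{ach} and \ref{conv} were applied only to symmetric channels with equal arrival rates.
\item The converse uses the assumption of \cite{m21} that a receiver listens only during its own activity period. It does not cover receivers that listen for longer.
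\end{enumerate}

\section*{Appendix A; Proof of Proposition~\ref{ach}}
Call a quantity \emph{negligible} if it is at most $\exp(-n^{\Omega(1)})$. All estimates below are uniform in $(d_1,d_2)$.

\emph{Encoding.} Let $L:=\lceil n^{2/3}\rceil$. Split the bits of Tx~$i$ into $N=O(n^{1/3})$ consecutive groups of $\lfloor\lambda L\rfloor$ bits, and drop the remainder. Keep only $K:=\lfloor(1-n^{-1/20})\lambda L\rfloor$ bits of group $j$, and call them $\bs w_j$. In total, $o(n)$ bits are dropped.

Block $j$ occupies the local slots $(j+1)L+1,\dots,(j+2)L$. Thus $T_{i,n}=(N+2)L=n/\lambda+O(L)$. By Hoeffding's inequality, every group arrives before its block starts, except with negligible probability. If a group is late, the transmitter stays silent from then on.

Block $j$ begins with a preamble of $\lceil\sqrt L\rceil$ random symbols $\pm\sqrt P$. The rest of the block is
\[
\bs u_j\big(\bs h_j(\bs w_1,\dots,\bs w_j)\big)+\bs v_j(\bs w_1,\dots,\bs w_j).
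\]
Here $\bs h_j$ is a uniformly random function with $\lceil2^{La_i(j/N)+\sqrt L}\rceil$ possible values. The words $\bs u_j(\cdot)$ and $\bs v_j(\cdot)$ have independent centered Gaussian entries with variances $(1-\frac1n)(P-P_0)$ and $(1-\frac1n)P_0$. All these objects are drawn independently for each block and each user.

\emph{Power.} Take two independent draws of the data. In a given slot outside the preambles, the two resulting symbols are independent over the ensemble unless the hashes agree. This happens with probability at most $2^{-K}+2^{-\sqrt L}$. So the power in that slot, averaged over the data, has mean $(1-\frac1n)P$ and negligible variance over the ensemble. By Chebyshev's inequality, (SP) fails only with negligible probability. As $T_{i,n}$ is deterministic, (SP) implies (AP).

\emph{Synchronization.} As in \cite{m16,m21}, the preambles reveal the lag between the users. Rx~$i$ correlates its output, at every position, with each preamble of Tx~$i'$. It sets the threshold at half the mean of an aligned correlation. Misaligned correlations have mean zero, so a Chernoff bound and a union bound show that all decisions are correct except with negligible probability.

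If a preamble is found, Rx~$i$ knows the lag. Otherwise, any interference is confined to its first or last $2L$ slots. The receiver always ignores these slots, as well as all preamble slots. The remaining slots form at most $2N$ \emph{segments}. Each segment lies within one block of Tx~$i$, and either within one block of Tx~$i'$ or within its silence.

\emph{Decoding.} A \emph{candidate} consists of a sequence $(w_1,\dots,w_N)$ and a hash value for each interfering block. On a segment, it specifies a private word $v$, a common word $u$ and, if there is interference, a common word $u'$ of Tx~$i'$. The private word of Tx~$i'$ is treated as part of the Gaussian noise.

For each subset $\mc K$ of these words that contains $v$, let $\imath_{\mc K}$ be the logarithm of the ratio between the output density given all the words and the output density given only the words outside $\mc K$. Let $I_{\mc K}$ be its mean per slot for the transmitted words. For $\mc K=\{v\},\{v,u\},\{v,u'\},\{v,u,u'\}$, these means are the four $\C$ terms in (\ref{phi}), up to $O(1/n)$. Without interference, they are the two $\C$ terms in $\phi(a)$.

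A candidate \emph{passes} if, on every segment $\mc S$ and for every $\mc K$,
\[
\imath_{\mc K}\ge|\mc S|\,I_{\mc K}-\sqrt n,
\]
where $|\mc S|\le L$ is the number of slots in the segment. The decoder outputs any passing candidate. By a Chernoff bound, the true candidate passes except with negligible probability.

\emph{Error analysis.} Assume (\ref{tail}). Consider candidates whose first wrong group is $j_0$, and examine only the blocks $j\ge j_0$ of Tx~$i$. These blocks span $M:=(N-j_0+1)L$ slots, and there are at most $2^{KM/L}$ such sequences.

Fix the set of these blocks in which the candidate's hash equals the true hash. Also fix the set of interfering blocks, among those meeting them, in which the candidate's hash value is wrong. There are at most $4^N$ such patterns. For a given pattern, the union bound has three kinds of factors.
\begin{enumerate}
\item The hash agrees in block $j$ with probability at most $2^{-La_i(j/N)}$, independently over $j\ge j_0$.
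\item An interfering block $j$ has at most $2^{La_{i'}(j/N)+\sqrt L}$ wrong hash values.
\item On each segment, the pattern determines the set $\mc K$ of words whose indices are wrong, and $v\in\mc K$. These words are independent of the transmitted words and the output. Given the latter, $2^{\imath_{\mc K}}$ has mean one. By Markov's inequality, the test is passed with probability at most $2^{-|\mc S|I_{\mc K}+\sqrt n}$, and these events are conditionally independent over the segments.
\end{enumerate}
Spread the exponents in 1) and 2) evenly over the slots of their blocks. Each slot then contributes minus one of the terms in the minimum that defines $\phi_i$.

The thresholds add $O(N\sqrt n)=O(n^{5/6})$ to the exponent. The number of patterns, the $\sqrt L$ terms, the ignored slots, the at most two partially examined interfering blocks, and the rounding of the step functions and of the lag add $O(n^{2/3})$. By (\ref{tail}), the probability that some such candidate passes is therefore at most
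\[
2^{KM/L-\lambda M+O(n^{5/6})}\le2^{-\lambda Mn^{-1/20}+O(n^{5/6})}.
\]
This is negligible for $M\ge n^{19/20}$. Summing over $j_0$, we find that only $O(n^{19/20})$ bits are dropped or decoded incorrectly, except with negligible probability.

For each $n$, the pairs $(d_1,d_2)$ that satisfy (\ref{tail}) produce only $O(n)$ integer lags. A union bound over these lags and both receivers, followed by Markov's inequality, gives one realization of the ensemble that satisfies (SP) and works for all of them.

\section*{Appendix B; Proof of Proposition~\ref{conv}}
The actual lag is $\delta m+o(n)$ slots. A set of $e=o(n)$ noisy observations with total signal energy $O(n)$ carries at most $e\,\C(O(n/e))=o(n)$ bits about the inputs. We may therefore discard the observations near the endpoints of $\mc W$ and $\mc W'$, at a cost of $o(n)$.

Let $\bs\Gamma:=(\bs x_i[0,r],\bs x_{i'}[0,r'])$. The last $(1-r)n-o(n)$ bits of source $i$ are independent of $\bs\Gamma$. Since the bit-error-rate vanishes, Fano's inequality applied to each bit shows that their entropy given $\bs y_i$ is $o(n)$. This includes the $O(\log n)$ bits of side information. By data processing,
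\begin{equation}\label{fano}
(1-r)n\le I(\bs x_i;\bs y_i|\bs\Gamma)+o(n).
\end{equation}

Given $\bs\Gamma$, all interference outside $\mc W$ can be subtracted. Since $\mc W\subseteq[r,1]$, the outputs before time $r$ then reduce to independent noise and can be dropped. Let $\mc V:=[r,1]\setminus\mc W$.

We are free to choose the joint law of the noises in $\bs g_i$ and $\bs y_i$, and we do so independently from slot to slot. On $\mc W$, take them independent. On $\mc V$, couple them so that $\bs y_{i,t}$ is a degraded version of $\bs g_{i,t}$ if $c\ge1$, and so that $\bs g_{i,t}$ is $\sqrt c\,\bs y_{i,t}$ plus independent noise if $c<1$. By the chain rule,
\begin{align}
I(\bs x_i;\bs y_i|\bs\Gamma)\le{}&I(\bs x_i;\bs g_i(\mc G)|\bs\Gamma)+I(\bs x_i;\bs y_i(\mc V)|\bs g_i(\mc G),\bs\Gamma)\notag\\
&+I(\bs x_i;\bs y_i(\mc W)|\bs y_i(\mc V),\bs g_i(\mc G),\bs\Gamma).\label{chain}
\end{align}
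We bound the three terms in turn.
\begin{enumerate}
\item The two inputs are independent, so the first term equals $mJ_i(\mc G|r)$.

\item The noise is memoryless, so the second term is at most
\[
\sum_{t\in\mc V\setminus\mc G}I(\bs x_{i,t};\bs y_{i,t})+\sum_{t\in\mc V\cap\mc G}I(\bs x_{i,t};\bs y_{i,t}|\bs g_{i,t}).
\]
Each term of the first sum is at most $\C(P_\tau)$. Each term of the second sum vanishes if $c\ge1$. If $c<1$, it equals
\[
h(\bs y_{i,t})-h(\bs g_{i,t})\le h(\bs y_{i,t})-h(\sqrt c\,\bs y_{i,t})=p.
\]

\item Once $\bs x_i$ is known, $\bs y_i(\mc W)$ reduces to a copy of $\bs g_{i'}(\mc W')$. This copy depends on the conditioning variables only through $\bs x_{i'}[0,r']$. The third term is therefore
\[
h\big(\bs y_i(\mc W)\,\big|\,\bs y_i(\mc V),\bs g_i(\mc G),\bs\Gamma\big)-mJ_{i'}(\mc W'|r')-\sum_{t\in\mc W}\tfrac12\log2\pi e.
\]
Bound the differential entropy slot by slot, using the Gaussian maximum. For $t\notin\mc G$, the second moment of $\bs y_{i,t}$ about its mean is at most $1+P_\tau+cP'_\tau$. For $t\in\mc G$, first subtract $\bs g_{i,t}/\sqrt c$. The difference has variance at most $1+1/c+cP'_\tau$.
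\end{enumerate}
Substituting these bounds in (\ref{chain}) and (\ref{fano}), and dividing by $m=n/\lambda+o(n)$, gives (\ref{master}).

\end{document}
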